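# Generic Divergence of the Linear Functional Strategy with Multiple Kernels and Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

The linear functional strategy computes one Tikhonov predictor per kernel and combines the predictors by least squares on the same sample. Its known error bound needs a well-conditioned Gram matrix, which is impossible once two of the predictors approach the target. We determine when this condition can be dropped, for bounded outputs, a compact input space, and a deterministic regularization parameter $\alpha_m$ shared by a fixed number of kernels. If $\inf_m\alpha_m>0$, then for all Mercer kernels the strategy comes within $O(m^{-1/2})$, in probability, of the best linear combination. Suppose instead that $\inf_m\alpha_m=0$, the input distribution has no atoms and the target is nonzero. Then for a Baire-generic tuple of at least two kernels the error tends to infinity along a subsequence of sample sizes on which every single predictor converges to the target. With at least five generic kernels, the outputs of the strategy are almost surely dense in $L_2$. On a cube with a bounded input density, this remains true for sufficiently many generic kernels of any finite smoothness.

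**Keywords:** linear functional strategy, Multiple Kernel Learning, regularization, oracle inequality, Baire category

## 1. INTRODUCTION

We consider the problem of learning to predict a real output $v$ from an input $u\in U\subset\mathbb R^d$, given examples $z_i=(u_i,v_i)$, $i=1,\dots,m$. A Mercer (continuous, symmetric, positive semidefinite) kernel $K_j$ generates a Reproducing Kernel Hilbert Space $X_{K_j}$, and Tikhonov regularization returns the minimizer $x_j$ of

$$\frac1m\sum_{i=1}^m (v_i-x(u_i))^2+\alpha\|x\|_{X_{K_j}}^2 .\tag{1}$$

For several kernels $K_1,\dots,K_p$, Pereverzyev and Tkachenko [1] proposed Multiple Kernel Learning by the Linear Functional Strategy (MKL-LFS). With $\langle f,g\rangle_m=m^{-1}\sum_i f(u_i)g(u_i)$, its predictor is

$$x_z=\sum_{j=1}^p\tilde c_jx_j,\qquad \tilde G\tilde c=\tilde g,\qquad \tilde G=\big(\langle x_j,x_l\rangle_m\big)_{j,l=1}^p,\quad \tilde g=\big(\langle v,x_j\rangle_m\big)_{j=1}^p.\tag{2}$$

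Let $x^\dagger$ be the regression function, and let $\|\cdot\|$ be the $L_2$-norm for the input distribution. The theorem of [1] bounds the remainder

$$R_m=\|x^\dagger-x_z\|-\min_{c\in\mathbb R^p}\Big\|x^\dagger-\sum_{j=1}^pc_jx_j\Big\|\tag{3}$$

by $O(m^{-1/2}\log(1/\eta))$ with confidence $1-\eta$, in the range $\alpha\ge m^{-1}$. It assumes that $\tilde G$ is invertible and that $x^\dagger\in X_{K_+}$, where $K_+=K_1+\dots+K_p$.

The proof also needs the inverse of the $L_2$ Gram matrix of the $x_j$ to stay bounded, and Remark 1 of [1] accordingly asks for good conditioning. But the smallest eigenvalue of that matrix is at most $\|x_1-x_2\|^2/2$. The requirement therefore fails whenever two of the predictors converge to $x^\dagger$. The strategy has since been used in domain adaptation [2] and with multiple kernels for functional data [3], so it matters whether the requirement can be removed.

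For candidates that are independent of the sample, the optimal remainder in squared error has order $p/m$ [4]. For affine estimators trained on the same sample, optimal aggregation in fixed design was studied by Bellec [5] and Peng [6]. Their procedures use Mallows-type corrections, and the result of [6] for unrestricted weights assumes a lower bound on a stable rank. Kindermann [7] proved that least squares aggregation of Tikhonov solutions of one operator equation has optimal order when the parameters are sufficiently large and the discrepancy principle is used. On the negative side, Breiman [8] warned that weights fitted on the training sample overfit, and Lecué and Mendelson [9] showed that least squares over a fixed dictionary can fail because of cells that the sample misses.

These results leave open whether MKL-LFS, with fixed kernels and a fixed distribution, is safe when $\alpha$ decreases slowly enough. We show that no rate of decrease is slow enough. For an atomless input distribution, $x^\dagger\neq0$, $p\ge2$ and a deterministic choice $\alpha=\alpha_m$, the remainder has order $m^{-1/2}$ in probability for all kernels if and only if $\inf_m\alpha_m>0$. Otherwise it is unbounded for generic kernels, and for $p\ge5$ every function in $L_2$ is a limit point of $x_z$.

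The last statement is modeled on Freedman's theorem that the posterior of a generic prior wanders densely [10]. We also borrow the use of missed cells from [9] and the addition of a narrow spike to a smooth kernel from Haas et al. [11]. The passage to the leading term of a degenerate statistic is familiar from singular Wald tests [12]. The main new ingredient is that any tuple of kernels can be approximated by finite-rank kernels whose penalty operators depend quadratically on the index $j$. A finite difference in $j$ then cancels the leading terms of the predictors, including their random fluctuations.

Section 2 contains the theorems and their proofs, Section 3 gives examples, and Section 4 discusses the limits of the results.

## 2. MAIN RESULTS

Let $z_1,z_2,\dots$ be drawn independently from a distribution $\rho$ on $U\times[-b,b]$. We assume that $U$ is compact and equals the support of the marginal $\rho_U$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2=L_2(U,\rho_U)$, $\|\cdot\|_m$ for the empirical seminorm, and $x^\dagger(u)=\int v\,d\rho(v|u)$.

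The parameter $\alpha=\alpha_m>0$ is deterministic. If $\tilde G$ is singular, Equation (2) is solved with the pseudoinverse. In either case $x_z$ minimizes $\|v-x\|_m$ over $V_m=\operatorname{span}\{x_1,\dots,x_p\}$. The symbols $O_P$ and $o_P$ denote orders in probability.

Each $X_{K_j}$ is continuously embedded in $X_{K_+}$ [13], whose norm we denote by $\|\cdot\|_+$. The inclusion $I_+:X_{K_+}\to L_2$ is compact and injective. By Chebyshev's inequality for means of bounded independent vectors in a Hilbert space, there is $\delta_m=O_P(m^{-1/2})$ such that for all $f,g\in X_{K_+}$

$$|\langle f,g\rangle_m-\langle f,g\rangle|\le\delta_m\|f\|_+\|g\|_+,\qquad |\langle v,g\rangle_m-\langle x^\dagger,g\rangle|\le\delta_m\|g\|_+ .\tag{4}$$

Our first theorem requires neither invertibility of $\tilde G$ nor $x^\dagger\in X_{K_+}$.

**Theorem 1.** *Let $\inf_m\alpha_m>0$, and let $K_1,\dots,K_p$ be Mercer kernels. For every $\eta\in(0,1)$ there is a constant $C$, depending on $\eta$, $\rho$, the kernels and the sequence $(\alpha_m)$, such that for each $m$ we have $R_m\le Cm^{-1/2}$ with confidence $1-\eta$.*

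*Proof.* We first show that

$$\kappa_m:=\sup\{\|h\|_+ : h\in V_m,\ \|h\|\le1\}=O_P(1).\tag{5}$$

It suffices to find, within any subsequence, a further subsequence on which (5) holds. We may therefore assume that $1/\alpha_m=\tau+t_m$ with $\tau\ge0$ and $t_m\to0$, and that either all $t_m$ are nonzero or all vanish. In the second case the variable $t$ is omitted below.

Consider the bounded random vector

$$\big(K_j(u,\cdot)\otimes K_j(u,\cdot),\ vK_j(u,\cdot)\big)_{j=1}^p$$

in the direct sum of the spaces $X_{K_j}$ and their spaces of Hilbert–Schmidt operators. Let $(C_j,g_j)_{j=1}^p$ be its mean, and let $H$ be the closure of the range of its covariance operator. The sample mean differs from the mean by $m^{-1/2}\xi_m$, where $\xi_m\in H$ almost surely. By the central limit theorem in separable Hilbert spaces [14], $\xi_m$ converges in distribution to a Gaussian vector $\xi$ whose covariance is injective on $H$.

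For small $t$ and small $w=(w_j',w_j'')_{j=1}^p\in H$, put

$$y_j(t,w)=\big(I+(\tau+t)(C_j+w_j')\big)^{-1}(g_j+w_j'')\in X_{K_+}.$$

Then $\alpha_mx_j=y_j(t_m,m^{-1/2}\xi_m)$. By the Neumann series, every exterior product $\Phi=y_{j_1}\wedge\dots\wedge y_{j_r}$ has, near the origin, an expansion

$$\Phi(t,w)=\sum_{l,n\ge0}t^l\,\Phi_{l,n}(w),\qquad \|\Phi_{l,n}(w)\|\le M^{1+l+n}\|w\|^n.\tag{6}$$

Here $\Phi_{l,n}$ is a continuous homogeneous polynomial of degree $n$, and the norms are those of the respective Hilbert spaces. Choose a product $\Phi$ with a nonzero expansion and with $r$ as large as possible. If there is none, then $V_m=\{0\}$ with probability tending to one, and (5) holds.

Let $J$ be the set of coordinatewise minimal pairs among the $(l,n)$ with $\Phi_{l,n}\ne0$. As an antichain of pairs of nonnegative integers, $J$ is finite, and its elements have distinct $n$. Put $d_m=\max_J|t_m|^lm^{-n/2}>0$. On a further subsequence, $t_m^lm^{-n/2}/d_m\to\omega_{l,n}$ for $(l,n)\in J$, and these limits are not all zero.

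Every other nonzero term of (6) has an index strictly above some element of $J$. Summing geometric series shows that these terms contribute $o_P(d_m)$. Hence $\Phi_m=\Phi(t_m,m^{-1/2}\xi_m)$ satisfies

$$\Phi_m/d_m\to\Psi(\xi)\ \text{ in distribution},\qquad \Psi=\sum_J\omega_{l,n}\Phi_{l,n}.$$

The polynomial $\Psi$ is nonzero because its summands have distinct degrees. By continuity, its leading homogeneous part is nonzero on the span of finitely many eigenvectors of the covariance of $\xi$. Conditionally on the remaining coordinates, $\Psi(\xi)$ is a nonzero polynomial in finitely many independent nondegenerate normal variables. Thus $\Psi(\xi)\ne0$ almost surely.

The operator $I_+^*I_+$ has an orthonormal eigenbasis with positive eigenvalues, so the exterior power $\wedge^rI_+$ is injective. It follows that $\|\Phi_m\|/\|(\wedge^rI_+)\Phi_m\|=O_P(1)$. By the maximality of $r$, the factors of $\Phi_m$ form a basis of $V_m$ with probability tending to one. The last ratio is then the reciprocal of the product of the singular values of $I_+|_{V_m}$. Therefore

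$$\kappa_m\le\|I_+\|^{r-1}\,\|\Phi_m\|/\|(\wedge^rI_+)\Phi_m\|,$$

which proves (5).

Now let $\bar x$ be the $L_2$-projection of $x^\dagger$ onto $V_m$, and put $h=x_z-\bar x$. The normal equations, (4) and $\|\bar x\|\le b$ give

$$(1-\delta_m\kappa_m^2)\|h\|^2\le\|h\|_m^2=\langle v-\bar x,h\rangle_m-\langle x^\dagger-\bar x,h\rangle\le\delta_m(1+b\kappa_m)\kappa_m\|h\|.$$

Hence $R_m\le\|h\|=O_P(m^{-1/2})$. □

We turn to the case $\inf_m\alpha_m=0$. Let $\mathcal K_0$ be the set of Mercer kernels with the uniform metric. For $k\ge1$ and $U=[0,1]^d$, let $\mathcal K_k$ be the set of Mercer kernels in $C^k(U\times U)$, with the metric of that space. These spaces are complete. A property holds for *generic* tuples if it holds on a countable intersection of dense open subsets of $\mathcal K_k^p$. By Baire's theorem such an intersection is dense.

Let $W\subset C^k(U)$ be a finite-dimensional space with an $L_2$-orthonormal basis $(e_a)$. A symmetric positive semidefinite operator $T$ on $W$ defines the kernel

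$$K[T](u,u')=\sum_a(Te_a)(u)\,e_a(u').$$

If $T=A^{-1}$, the squared norm in Equation (1) is $\langle Ax,x\rangle$.

**Lemma 1.** *Let $\rho_U$ have no atoms and $x^\dagger\ne0$. Let $\mathcal N\subset\mathcal K_k^p$ be open and nonempty, $f\in L_2$, and $\delta>0$. There is a finite-dimensional space $E\subset C^k(U)$ with the following properties.*

*(a) We have $\dim E\ge2$ and $\operatorname{dist}(f,E)<\delta$. The projection $x_0$ of $x^\dagger$ onto $E$ is nonzero, and $0<\|x^\dagger-x_0\|<\delta$.*

*(b) For every $\varphi\in E$ there are a finite-dimensional space $W$ with $E\subset W\subset C^k(U)$ and symmetric positive definite operators $A_1,\dots,A_p$ on $W$ such that $x_0$ is the projection of $x^\dagger$ onto $W$, the tuple $(K[A_j^{-1}])_{j=1}^p$ lies in $\mathcal N$, and*

$$A_j\text{ is a polynomial in }j\text{ of degree at most }2,\qquad A_jx_0=A_1x_0+(j-1)\varphi.\tag{7}$$

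*If $x^\dagger\in C^k(U)$, the condition $0<\|x^\dagger-x_0\|<\delta$ can be replaced by $x_0=x^\dagger$.*

*Proof.* Take $(K_j)\in\mathcal N$ and approximate each $K_j$ by $\sum_{a,a'}K_j(t_a,t_{a'})\psi_a(u)\psi_{a'}(u')$. For $k=0$, use a fine continuous partition of unity $(\psi_a)$ and points $t_a\in\operatorname{supp}\psi_a$. For $k\ge1$, use the tensor Bernstein basis and its nodes: the Bernstein polynomials of a $C^k$ function on a cube converge to it in $C^k$ [15].

Append close $L_2$-approximations of $x^\dagger$ and $f$ from $C^k(U)$ to the list $(\psi_a)$, with zero coefficients. Then add a small positive multiple of the identity to each coefficient matrix. Since $C^k(U)$ is an infinite-dimensional subspace of $L_2$, small successive perturbations make the $\psi_a$, together with $x^\dagger$, linearly independent. Their span $E$ satisfies (a), and we obtain positive definite operators $T_j$ on $E$ with $(K[T_j])\in\mathcal N$. For the last assertion of the lemma, put $x^\dagger$ itself in the list and perturb the other functions to make the list independent.

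To prove (b), choose a symmetric operator $B$ on $E$ with $Bx_0=\varphi$. Take $M$ so large that $MI+jB-T_j^{-1}$ is positive definite for all $j\le p$. Put $\pi_{jl}=1+n(j-l)^2$. The matrix $(1/\pi_{jl})$ tends to the identity as $n\to\infty$. For large $n$, the system

$$\sum_{l=1}^p\pi_{jl}^{-1}Z_l=MI+jB-T_j^{-1},\qquad j=1,\dots,p,$$

therefore has a solution consisting of symmetric positive definite operators $Z_l$.

Choose a subspace $E'\subset C^k(U)$ of dimension $p\dim E$ that is orthogonal to $E$ and to $x^\dagger$. Identify it isometrically with $E^p$. On $W=E\oplus E'$ define

$$A_j=\begin{pmatrix}MI+jB&\sigma X^*\\ \sigma X&\sigma^2\Pi_j\end{pmatrix},\qquad Xw=(Z_l^{1/2}w)_{l=1}^p,\quad \Pi_j=\operatorname{diag}(\pi_{j1}I,\dots,\pi_{jp}I).$$

These operators satisfy (7). The Schur complement of the lower right block is $MI+jB-X^*\Pi_j^{-1}X=T_j^{-1}$. Hence $A_j$ is positive definite, and the upper left block of $A_j^{-1}$ is $T_j$. The other blocks of $A_j^{-1}$ are $O(1/\sigma)$, so $(K[A_j^{-1}])\in\mathcal N$ for large $\sigma$. □

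The next two proofs perturb these kernels in the same way. We fix the objects of Lemma 1 and let $m\to\infty$ along a subsequence on which $\alpha=\alpha_m\to0$. Within the constructions, limits of random quantities are limits in probability. Error terms in a fixed finite-dimensional function space may be measured in the uniform norm, which dominates both $\|\cdot\|$ and $\|\cdot\|_m$.

Take a linear functional $\ell$ on $W$ with $\ell(x_0)=1$, and functions $\beta_j$ tending to zero in $C^k(U)$. Put

$$\iota_jw=w+\ell(w)\beta_j,\qquad L_j(u,u')=\sum_a\big(\iota_j(A_j^{-1}-\alpha I)e_a\big)(u)\,(\iota_je_a)(u').\tag{8}$$

For large $m$ these are Mercer kernels, and $L_j\to K[A_j^{-1}]$ in $\mathcal K_k$.

Define the operator $\Sigma_j$ and the vector $\hat w_j\in W$ by

$$\langle\Sigma_jw,w'\rangle=\langle\iota_jw,\iota_jw'\rangle_m,\qquad \langle\Sigma_j\hat w_j,w\rangle=\langle v,\iota_jw\rangle_m.$$

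The operator $\Sigma_j$ is invertible with probability tending to one. We write $\Sigma$ and $\hat w$ for the case $\beta_j=0$. Then $\Delta=\Sigma-I$ and $\hat w-x_0$ are both $O_P(m^{-1/2})$.

The minimizer of Equation (1) for the kernel $L_j$ and a parameter $\alpha'$ is $s_j=\iota_jw_j$, where $\big(\Sigma_j+\alpha'(A_j^{-1}-\alpha I)^{-1}\big)w_j=\Sigma_j\hat w_j$. Rearranging gives

$$\hat w_j-w_j=\alpha'\big(A_j^{-1}\Sigma_j-\alpha(\Sigma_j-I)+(\alpha'-\alpha)I\big)^{-1}\hat w_j.\tag{9}$$

**Theorem 2.** *Let $\inf_m\alpha_m=0$, let $\rho_U$ have no atoms, and let $x^\dagger\ne0$ and $p\ge2$. For generic $(K_1,\dots,K_p)\in\mathcal K_0^p$ there is a deterministic subsequence of sample sizes along which, almost surely, $\tilde G$ is eventually invertible and*

$$\max_j\|x_j-x^\dagger\|\to0,\qquad \|x_z-x^\dagger\|\to\infty .$$

*Proof.* Let $\mathcal O_n$ be the set of tuples for which, for some $m\ge n$, the event

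$$\tilde G\text{ is invertible},\qquad\max_j\|x_j-x^\dagger\|<1/n,\qquad\|x_z-x^\dagger\|>n\tag{10}$$

has probability greater than $1-2^{-n}$. For a fixed sample, (10) is an open condition on the kernels. Hence $\mathcal O_n$ is open, by Fatou's lemma. By the Borel–Cantelli lemma, every tuple in $\bigcap_n\mathcal O_n$ has the stated property. It remains to show that $\mathcal O_n$ meets every nonempty open set $\mathcal N$.

Apply Lemma 1 with $f=0$, $\delta=1/n$ and $\varphi=0$. Since $x^\dagger\notin W$, there is a continuous unit vector $\chi_1\perp W$ with $\mu=\langle x^\dagger,\chi_1\rangle\ne0$. Put $\chi_2=0$, and choose continuous orthonormal functions $\chi_3,\dots,\chi_p$ orthogonal to $W$, $\chi_1$ and $x^\dagger$. In (8) and (9) take

$$\gamma=(\alpha/m)^{1/2},\qquad\beta_j=\gamma\chi_j,\qquad\ell(w)=\langle w,x_0\rangle/\|x_0\|^2,\qquad\alpha'=\alpha.$$

Because $\chi_j\perp W$, we have $\Sigma_j=\Sigma+o_P(\gamma)$. Consequently $\hat w_1=\hat w+\gamma\mu x_0/\|x_0\|^2+o_P(\gamma)$, while $\hat w_2=\hat w$. Equation (9) gives $w_j=\hat w_j-\alpha A_jx_0+O_P(\alpha m^{-1/2})$. Since $A_1x_0=A_2x_0$ and $\alpha m^{-1/2}=o(\gamma)$, we obtain

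$$s_j\to x_0,\qquad\gamma^{-1}(s_1-s_2)\to\chi_1+\mu x_0/\|x_0\|^2.\tag{11}$$

The functions $s_j=w_j+\gamma\ell(w_j)\chi_j$ lie in the fixed space $Z=W+\operatorname{span}\{\chi_j\}$. With probability tending to one, all $\ell(w_j)$ are nonzero, so that the $s_j$ are linearly independent. Also with probability tending to one, the norms $\|\cdot\|_m$ and $\|\cdot\|$ differ on $Z$ by at most a factor of two. On these events the empirical Gram matrix of the $s_j$ is invertible.

The least squares fit of $v$ over $Z$ tends to the projection of $x^\dagger$ onto $Z$, which is $x_0+\mu\chi_1$. The least squares fit $\sum_j\tilde c_js_j$ over the span of the $s_j$ is the point of that span nearest, in $\|\cdot\|_m$, to the fit over $Z$. By (11), the span contains functions tending to $x_0+\mu\chi_1$. Hence $\sum_j\tilde c_js_j\to x_0+\mu\chi_1$, and comparison of the $\chi_1$-components gives $\tilde c_1\gamma\ell(w_1)\to\mu$.

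Since $\rho_U$ is regular and has no atoms, there is a compact set of measure at least $\alpha^{1/3}/m$ inside an open set of measure at most $3\alpha^{1/3}/m$. Let $\zeta\ge0$ be continuous, vanish outside the open set, and equal its maximum $m^{1/2}\alpha^{-1/3}$ on the compact set. Then $\|\zeta\|\ge\alpha^{-1/6}$ and $\gamma\sup\zeta=\alpha^{1/6}$.

Replace $\beta_1$ by $\gamma(\chi_1+\zeta)$ and set $K_j=L_j$. This tuple lies in $\mathcal N$ for large $m$. With probability at least $1-3\alpha^{1/3}$, the function $\zeta$ vanishes on the sample, so the replacement changes neither the $w_j$ nor $\tilde c$. On this event

$$x_1=s_1+\gamma\ell(w_1)\zeta,\qquad x_j=s_j\ \ (j\ge2),\qquad x_z=\sum_j\tilde c_js_j+\tilde c_1\gamma\ell(w_1)\zeta.$$

Thus $x_j\to x_0$ and $\|x_z\|\to\infty$. The probability of (10) tends to one, so the tuple belongs to $\mathcal O_n$ for large $m$. □

Theorems 1 and 2 give the characterization announced above.

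**Corollary 1.** *Let $\rho_U$ have no atoms, $x^\dagger\ne0$ and $p\ge2$. The following are equivalent: (i) $\inf_m\alpha_m>0$; (ii) $R_m=O_P(m^{-1/2})$ for every tuple in $\mathcal K_0^p$; (iii) $R_m=O_P(1)$ for every tuple in $\mathcal K_0^p$.*

**Remark 1.** Theorem 2 is false for $p=1$. If $\alpha_m\sqrt m\to\infty$, then (4) and $\|x_1\|_+^2\le b^2/\alpha$ give $\|x_1\|_m^2=\|x_1\|^2+o_P(1)$. Since $|\tilde c_1|\le b/\|x_1\|_m$, the predictor $x_z$ is bounded in probability along any subsequence on which $x_1\to x^\dagger\ne0$.

The error constructed for Theorem 2 is concentrated on a small set, and clipping the predictions would remove it. With five kernels, the predictor can be steered on the whole input space.

**Theorem 3.** *Let $\inf_m\alpha_m=0$, let $\rho_U$ have no atoms, and let $x^\dagger\ne0$. Let $k\ge0$ be an integer and*

$$p\ge5+2\lceil4k/d\rceil .$$

*If $k\ge1$, assume that $U=[0,1]^d$ and that $\rho_U$ has a bounded density. Then generic tuples in $\mathcal K_k^p$ have the following property. For every $f\in L_2$ there is a deterministic subsequence of sample sizes along which, almost surely, $\tilde G$ is eventually invertible and*

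$$\max_j\|x_j-x^\dagger\|\to0,\qquad\|v-x_z\|_m\to0,\qquad\|x_z-f\|\to0.\tag{12}$$

*In particular, the sequence of predictors $x_z$ is almost surely dense in $L_2$.*

*If, in addition, $x^\dagger\in C^k(U)$ and $\mathbb E(v-x^\dagger(u))^2>0$, the same statement holds when the fixed kernel $K_{p+1}(u,u')=x^\dagger(u)x^\dagger(u')$ is appended to the tuple.*

*Proof.* Let $\mathcal O_n(f)$ be the set of tuples for which, for some $m\ge n$, with probability greater than $1-2^{-n}$, the matrix $\tilde G$ is invertible and the three quantities in (12) are less than $1/n$. As before, this set is open.

Intersect these sets over all $n$ and all $f$ in a countable dense subset of $L_2$. For a tuple in the intersection and an arbitrary $f\in L_2$, choose $f_i\to f$ from that subset. Then choose successively $n_i>m_{i-1}$ and a sample size $m_i\ge n_i$ that witnesses membership in $\mathcal O_{n_i}(f_i)$. The Borel–Cantelli lemma gives (12) along $(m_i)$. It therefore suffices to show that $\mathcal O_n(f)$ meets every nonempty open set $\mathcal N$.

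*Step 1: the kernels.* Apply Lemma 1 with $\delta=1/n$. Choose $\varphi\in E$, linearly independent of $x_0$, with $\|x_0+\varphi-f\|<1/n$. Choose $\ell$ with $\ell(x_0)=1$ and $\ell(\varphi)=0$.

Put $q=2+\lceil4k/d\rceil$ and $c_j^0=(-1)^{j-1}\binom{2q}{j-1}$, so that $c_j^0=0$ for $j>2q+1$. Since $p\ge2q+1$, we have $\sum_jc_j^0Q(j)=0$ for every polynomial $Q$ of degree less than $2q$.

Let $Y\subset C^k(U)$ be a space of dimension $p-1$ orthogonal to $W$ and $x^\dagger$. Choose $\chi_1,\dots,\chi_p$ spanning $Y$ with $\sum_jc_j^0\chi_j=0$. Up to a factor, this is their only linear relation.

Set $\varepsilon=\alpha+m^{-1/2}$ and $\theta=\alpha m^{-q/2}/\varepsilon$. Then

$$\theta\le m^{-q/2},\qquad\theta\le\alpha\varepsilon,\qquad\alpha^2m^{-q/2}=\alpha\theta\varepsilon.\tag{13}$$

Let $\theta_j=\theta t_j$, where $t_1=1+\alpha$, $t_2=1/(2q)$, and $t_j=0$ for $j\ge3$. By (7),

$$\sum_jc_j^0t_j=\alpha,\qquad\sum_jc_j^0t_jA_jx_0=-\varphi+\alpha A_1x_0.\tag{14}$$

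Let $\Lambda$ be a smooth, even, positive definite function supported in the unit ball, with $|\Lambda|\le\Lambda(0)=1$. A normalized autocorrelation of a smooth bump has these properties. Take $\beta_j=\theta\chi_j$ in (8), and define

$$K_j(u,u')=L_j(u,u')+\nu_j\Lambda\Big(\frac{u-u'}r\Big),\qquad\nu_j=\frac{m\alpha\theta_j}{1-\theta_j}=O(\alpha m^{-2k/d}).$$

Let $\omega(r)$ be the supremum of the $\rho_U$-measures of closed balls of radius $2r$. We choose $r=r_m$ so that $m^2\omega(r)\to0$ and $\nu_jr^{-k}\to0$. For $k=0$ this is possible because compactness and the absence of atoms give $\omega(r)\to0$ as $r\to0$. For $k\ge1$, take $r=\alpha^{1/(2k)}m^{-2/d}$. In both cases $(K_j)\in\mathcal N$ for large $m$.

With probability tending to one, the sample points are more than $2r$ apart, and we work on this event. The kernel matrix of $K_j$ is then that of $L_j$ plus $\nu_jI$. Since $m\alpha+\nu_j=m\alpha/(1-\theta_j)$, the representer formula gives

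$$x_j=s_j+\theta_j\sum_{i=1}^m\big(v_i-s_j(u_i)\big)\Lambda\Big(\frac{\cdot-u_i}r\Big),\tag{15}$$

where $s_j=\iota_jw_j$ is the predictor for $L_j$ with the parameter $\alpha'=\alpha/(1-\theta_j)$.

*Step 2: expansion in $j$.* By the choice of $Y$, the products $\langle\chi,e_a\rangle_m$ and $\langle v,\chi\rangle_m$ are $O_P(m^{-1/2})$ for $\chi\in Y$. Expanding the definitions of $\Sigma_j$ and $\hat w_j$ in $\theta$ gives

$$\Sigma_j=\Sigma+O_P(\theta\varepsilon),\qquad\hat w_j=\hat w+\theta D\chi_j+O_P(\theta^2).$$

Here $D:Y\to W$ is a random linear map that does not depend on $j$, and $\|D\|=O_P(m^{-1/2})$. Also $\alpha'-\alpha=O(\theta\varepsilon)$. Equation (9) therefore yields

$$\begin{aligned}(1-\theta_j)(\hat w_j-w_j)&=\alpha(A_j^{-1}\Sigma-\alpha\Delta)^{-1}\hat w+O_P(\alpha\theta\varepsilon)\\&=\alpha\sum_{l\ge0}(\alpha\Sigma^{-1}A_j\Delta)^l\,\Sigma^{-1}A_j\hat w+O_P(\alpha\theta\varepsilon).\end{aligned}$$

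Delete the terms with $l\ge q$, and replace $\hat w$ by $x_0$ in the term $l=q-1$. The resulting error is $O_P(\alpha^qm^{-q/2})$, which is $O_P(\alpha\theta\varepsilon)$ by (13). By (7), the terms with $l\le q-2$ have degree at most $2q-2$ in $j$, and the modified term has degree at most $2q-1$. Thus

$$(1-\theta_j)(\hat w_j-w_j)=\alpha Q(j)+O_P(\alpha\theta\varepsilon),$$

where $Q$ is a random $W$-valued polynomial of degree less than $2q$ and $Q(j)=A_jx_0+O_P(\varepsilon)$. Since $\theta\le\alpha\varepsilon$, it follows that

$$s_j=\hat w-\alpha A_jx_0+O_P(\alpha\varepsilon),\tag{16}$$

and the same expansion holds for $w_j$.

Because $\ell(\varphi)=0$, we get $(1-\theta_j)\ell(w_j)=\lambda+O_P(\alpha\varepsilon)$, where $\lambda=\ell(\hat w-\alpha A_1x_0)\to1$ does not depend on $j$. Define $y_j=\hat w+(1-\theta_j)(s_j-\hat w)\in W\oplus Y$. Collecting the preceding expansions gives

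$$y_j=\hat w-\alpha Q(j)+\theta D\chi_j+\theta\lambda\chi_j+O_P(\alpha\theta\varepsilon),\qquad\text{so that}\qquad\sum_jc_j^0y_j=O_P(\alpha\theta\varepsilon).\tag{17}$$

*Step 3: a combination that fits the data and is close to $f$.* For $c\in\mathbb R^p$ and $w\in W$, write

$$F=\sum_jc_jx_j+w,\qquad S=\sum_jc_js_j+w,\qquad y=\sum_jc_jy_j+w,\qquad\tau=\sum_jc_j\theta_j.$$

By (15) and the definition of $y_j$,

$$F(u_i)=y(u_i)+\tau\big(v_i-\hat w(u_i)\big),\qquad S=y+\sum_jc_j\theta_j(s_j-\hat w).\tag{18}$$

The spikes in (15) have disjoint supports, so

$$\|F-S\|^2\le m\,\omega(r)\,\|F-S\|_m^2.\tag{19}$$

In particular, $x_j\to x_0$ in $L_2$ for every $j$.

Let $h$ be the function $F$ for $c=c^0/(\alpha\theta)$ and $w=0$. By (14) and (17), $\tau=1$ and $y=O_P(\varepsilon)$. By (14), (16) and (18), $S=\varphi+O_P(\varepsilon)$. Hence $\|h-(v-\hat w)\|_m\to0$, while (19) gives $\|h-\varphi\|\to0$. Since $x_3=s_3=\hat w+O_P(\alpha)$, we conclude that

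$$\|v-(x_3+h)\|_m\to0,\qquad\|(x_3+h)-(x_0+\varphi)\|\to0.\tag{20}$$

*Step 4: the strategy selects this combination.* We claim that, with probability tending to one, simultaneously for all $c$ and $w$,

$$\alpha\theta|c|+\|F\|\le C\|F\|_m.\tag{21}$$

Here and below, $C$ denotes constants independent of $m$, $c$ and $w$. By homogeneity, it suffices to bound the left side by $C$ when $\|F\|_m\le1$.

On $(W\oplus Y)\times\mathbb R$, the quadratic form $\|y+\tau(v-\hat w)\|_m^2$ converges to

$$\|y\|^2+\tau^2\,\mathbb E(v-x_0(u))^2.\tag{22}$$

This form is positive definite because $x_0\ne x^\dagger$. By (18), therefore, $\|y\|+|\tau|\le C$.

Write $c=a\,c^0/(\alpha\theta)+c'/\theta$ with $a\in\mathbb R$ and $c'\perp c^0$. Then $\tau=a+\sum_jc_j't_j$, so $|a|\le C(1+|c'|)$. By (17), the $Y$-component of $y$ is

$$\lambda\sum_jc_j'\chi_j+O_P(\varepsilon)(|a|+|c'|),$$

uniformly in $a$ and $c'$. The map $c'\mapsto\sum_jc_j'\chi_j$ is injective on the orthogonal complement of $c^0$. Consequently $|c'|\le C+o_P(1)(|a|+|c'|)$. The two inequalities give $|a|+|c'|\le C$, and hence $\alpha\theta|c|\le C$.

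Now (16) and (18) give $\|S\|\le C$. Since $S\in W\oplus Y$, also $\|S\|_m\le C$, and (19) gives $\|F\|\le C$. This proves (21).

Inequality (21) shows that $\tilde G$ is invertible. Since $x_z$ minimizes the empirical error, (20) implies $\|v-x_z\|_m\to0$ and $\|x_z-(x_3+h)\|_m\to0$. Applying (21) to $F=x_z-(x_3+h)$, we obtain $x_z\to x_0+\varphi$ in $L_2$. Hence $(K_j)\in\mathcal O_n(f)$ for large $m$.

*Step 5: the appended kernel.* Include $K_{p+1}$ in the definition of $\mathcal O_n(f)$, and use Lemma 1 with $x_0=x^\dagger$. The condition $x_0\ne x^\dagger$ was needed only to make (22) positive definite, which now follows from $\mathbb E(v-x^\dagger(u))^2>0$. The additional predictor is

$$x_{p+1}=\frac{\langle v,x^\dagger\rangle_m}{\|x^\dagger\|_m^2+\alpha}\,x^\dagger .$$

It lies in $W$ and tends to $x^\dagger\ne0$. Since (21) allows an arbitrary $w\in W$, it again gives invertibility of $\tilde G$ and the convergence $x_z\to x_0+\varphi$. □

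**Remark 2.** The generic sets depend on $\rho$ and $(\alpha_m)$, and the dependence on $(\alpha_m)$ cannot be avoided. For fixed $\rho$ and fixed kernels, apply Theorem 1 to the constant parameters $1,1/2,1/3,\dots$ A diagonal argument gives some sequence $\alpha_m\to0$ for which $R_m\to0$ in probability.

## 3. ILLUSTRATIONS

The following examples are direct consequences of Theorem 3.

**Invertibility alone does not give the bound of [1].** Let $u$ be uniform on $[0,1]$, and let $v=\pm1$ be independent of $u$ with mean $1/2$. Take $\alpha_m=1/\log(m+1)$, five generic kernels, and the constant kernel $K_6=1/4$. Then $x^\dagger=1/2\in X_{K_+}$ and $\alpha_m\ge m^{-1}$. Along a subsequence, almost surely, $\tilde G$ is eventually invertible and the best linear combination eventually has error zero. Nevertheless $x_z\to-1/2$, so $R_m\to1$. The conditioning requirement in Remark 1 of [1] therefore cannot be omitted from the theorem there.

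**Classification.** Let $u$ be uniform on $[0,1]^d$, with noiseless labels $v=\operatorname{sign}(u^1-1/2)$. Take any sequence $\alpha_m\to0$, a generic tuple of at least five kernels, and $f=-x^\dagger$. A wrong sign costs at least one in squared loss. By (12), along a subsequence, the test accuracy of every single-kernel classifier tends to 100%. The training accuracy of MKL-LFS also tends to 100%, but its test accuracy tends to 0%.

**Smooth kernels.** The smallest dictionary in the experiments of [1] consists of $p=91$ Gaussian and polynomial kernels in dimension $d=6$. For these values Theorem 3 allows $k=64$. Thus, for the preceding classification problem on $[0,1]^6$, the failure occurs after an arbitrarily small perturbation of that dictionary in $C^{64}$.

## 4. DISCUSSION

Corollary 1 shows how far the bound of [1] extends without a conditioning assumption. For a fixed parameter, such as the value $\alpha=0.005$ used in the experiments there, the order $m^{-1/2}$ holds for all Mercer kernels and all bounded targets. Our proof gives no explicit constant and does not recover the factor $\log(1/\eta)$. Once $\alpha_m$ approaches zero, however slowly, no bound on the remainder holds for all kernels.

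Theorems 2 and 3 concern subsequences, exact arithmetic, and genericity in the sense of category. They do not decide the behavior of any particular tuple, such as unperturbed Gaussian kernels. They also do not cover variants that discard nearly dependent predictors, or the kernel-dependent a posteriori parameters proposed in [1]. We do not know whether five kernels are necessary for density in $L_2$, or whether their number must grow with the smoothness $k$.
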